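# The Bits and Rounds Needed for Sparse Learning from Partitioned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a binary label when the features are divided among a fixed number of machines. Each machine holds $d$ finite-valued features, of which a fixed number are relevant and the rest are arbitrary. A task is any closed convex set of laws for the relevant features and the label, together with a bounded loss. We give two variational formulas that describe the trade-off between risk and communication for every task, up to an arbitrarily small additive constant in the risk. The first gives the number of bits up to a logarithmic factor, for budgets up to $d^{1-\Omega(1)}$. The second gives the number of rounds for two machines up to a constant factor, given polynomially more bits than the minimum. The lower bounds allow arbitrary protocols and unlimited data. As a consequence, for two machines and every concept of small additive margin $\gamma$, error $1/4$ takes between $\Omega(\gamma^{-2}\log(1+\gamma^2d))$ and $O(\gamma^{-2}\log d\,\log(1/\gamma))$ bits. With $C\ge\mathrm{poly}(1/\gamma,\log d)$ bits it takes $\Theta(\min\{1/\gamma,\,1+\log d/\log C\})$ rounds.

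## 1 Introduction

Suppose that the columns of a data matrix are divided among $r\ge2$ machines. An example is $(X_1,\dots,X_r,Y)$, where machine $j$ holds $X_j\in\Sigma^d$, the alphabet $\Sigma$ is finite, $d\ge2$ and $Y\in\{0,1\}$. On each machine an unknown tuple $I_j$ of $k\le d$ coordinates is relevant, and we write $Z_j=X_j[I_j]$.

A *task* consists of a nonempty closed convex set $\mathcal M$ of laws of $(Z,Y)$ and a loss $\ell(a,y)\in[0,1]$ on a finite set of actions. For example, $\mathcal M$ may be a single law, or all laws on which a given concept errs with probability at most $\eta$. A law of $(X,Y)$ is an *instance* if the law of $(Z,Y)$ lies in $\mathcal M$ for some $I_1,\dots,I_r$. After training, the machines choose an action $\hat a$ for a fresh example. Their *risk* is

$$\sup_{\text{instances}}\ \mathbb E\,\ell(\hat a,Y).\tag{1}$$

We ask how many bits, and how many rounds of interaction, a given risk requires.

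Xie et al. [23] use this partition to make a sparse perceptron scalable, with each machine sending its part of an inner product. Multiplicative updates [16] and acceleration [17] offer other ways to learn large margin classifiers. Collina et al. [11] give protocols that exchange only predictions and succeed under a weak learning condition. The lower bounds that we know of have two limitations. First, those for unrestricted protocols treat particular estimation problems [13, 22]. Second, those for training concern optimization error [5, 8], and the round bounds of [8] restrict the form of the updates. Partitions by examples have been studied further [2, 6, 12], but there each machine sees all relevant features together.

In this paper we bound the cost of every task from both sides. Let $B(p)=\min_a[(1-p)\ell(a,0)+p\ell(a,1)]$, with minimizer $a_p$. This function is concave and 1-Lipschitz. For a finite-valued variable $V$ jointly distributed with $(Z,Y)$, put

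$$B(Y|V)=\mathbb E\,B(\mathbb E[Y|V]),\qquad \Delta_\alpha(V)=\sum_{j=1}^r\mathbb E\,\big|\mathbb E[Y|V,Z_j]-\mathbb E[Y|V]\big|^\alpha .$$

Thus $B(Y|V)$ is the risk of an observer who knows $V$, and $\Delta_\alpha(V)$ measures what single machines could add to that knowledge. It is a multicalibration error in the sense of [15]. Define

$$R_1(\tau)=\sup\,[B(Y|V)-\tau\Delta_1(V)],\qquad R_2(\lambda)=\sup\,[B(Y|V)-\lambda\Delta_2(V)],\tag{2}$$

where the suprema range over all laws in $\mathcal M$ and all $V$. Neither curve depends on $d$. For fixed $r$, $k$ and additive tolerance $\varepsilon$ in the risk, and for $\lambda,\tau$ above a constant, we prove three results.

First, *the squared error governs bits*. Risk $R_2(\lambda)$ is attained with $O(\lambda\log d\,\log\lambda)$ bits, and improving on it requires $\Omega(\lambda\log(1+d/\lambda))$ bits (Theorems 1 and 3).

Second, *for two machines the absolute error governs rounds*. Given $C\ge\mathrm{poly}(\tau,\log d)$ bits, risk $R_1(\tau)$ is attained in $O(\min\{\tau,1+\log d/\log C\})$ rounds, and improving on it requires rounds of the same order (Theorems 2 and 4).

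Lastly, *for two machines the curves agree at $\lambda\approx\tau^2$* (Theorem 5). For a noiseless concept the critical value of $\tau$ is the inverse margin. The $\gamma^{-2}\log d$ rate of multiplicative updates and the $1/\gamma$ rate of acceleration are therefore limits for all protocols in sufficiently high dimension, even with only two relevant features.

The implied constants do not depend on the task or on the size of the alphabet.

Table 1: Notation

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $r$ | Number of machines | $C$, $t$ | Bits and rounds |
| $d$, $k$ | All and relevant features per machine | $\sigma$ | Transcript |
| $Z_j$ | Relevant features of machine $j$ | $\mathbf Z,\mathbf W,\mathbf Y$ | Values on all examples, test included |
| $V$ | Side variable in Eq. (2) | $W_j$ | Hint for machine $j$ |
| $A$ | Large constant depending only on $r,\varepsilon$ | $\log$ | Logarithm in base 2 |

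## 2 Communication Barriers in Sparse Learning

A protocol chooses any finite number of independent training examples. Machine $j$ receives its columns of these examples and of the test example, all training labels, and shared random bits. In each round the machines broadcast messages simultaneously, using prefix-free codes determined by the earlier rounds. Empty messages are allowed, and the total length is at most $C$. The action is determined by the transcript, the training labels and the shared bits. Local computation is free. Throughout, $0<\varepsilon<1$.

Our hard inputs are mixtures of instances that do not depend on the protocol, so in lower bounds we may fix the shared bits. Given the labels, there are then at most $2^C$ transcripts, and the inputs producing each one form a product set. We begin with two tools. The first is a standard direct-sum estimate.

**Lemma 1.** *Let $\Omega_1,\dots,\Omega_n$ be independent with a common finitely supported law $\pi$. For an event $H$ of positive probability put*

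$$g_H(\omega)=\frac1n\sum_{i=1}^n\frac{\Pr(H\mid\Omega_i=\omega)}{\Pr(H)} .$$

*Let $\sigma$ take at most $2^C$ values, and to each value attach an event $H_\sigma$ that is at least as probable as that value. If $\omega\sim\pi$ is independent of $\sigma$, then $\mathbb E(1-g_{H_\sigma}(\omega))_+\le\sqrt{C/n}$.*

*Proof.* The measure $g_H\pi$ is the average law of the $\Omega_i$ given $H$. Its total variation distance from $\pi$ is $\mathbb E_\pi(1-g_H)_+$. Conditioning on $H$ has relative entropy at most $\ln(1/\Pr(H))$. Relative entropy is convex, and it is superadditive for a product reference measure. Pinsker's inequality therefore bounds the distance by $\sqrt{\log(1/\Pr(H))/n}$. Finally, $\mathbb E\log(1/\Pr(H_\sigma))$ is at most the entropy of $\sigma$, and hence at most $C$. Apply Jensen's inequality. ∎

Fix a law in $\mathcal M$ and a variable $V$, and call each event $\{V=v\}$ a *cell*. Within a cell write $p=\Pr(Y=1)$ and $q_j=\Pr(Y=1\mid Z_j)$. If $0<p<1$, let $\mu_y$ be the law of $Z$ given $Y=y$, let $\mu_y^j$ be its $j$-th marginal, and let $\theta_j$ be the total variation distance between $\mu_0^j$ and $\mu_1^j$. Put

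$$e_j(z,y)=\min\{\mu_0^j(z),\mu_1^j(z)\}/\mu_y^j(z).$$

Within the cell, Bayes' rule gives

$$\mathbb E|q_j-p|=2p(1-p)\theta_j,\qquad 1-e_j(Z_j,Y)\le\frac{|q_j-p|}{p(1-p)}.\tag{3}$$

**Lemma 2.** *Let $W$ determine $V$. Suppose that in some cell one value of $W$ has probability at least $1-x$ under each label. Then, within that cell, $B(Y|W)\ge B(p)-2p(1-p)x$. With $x=1$ this bound always holds.*

*Proof.* Let $B_0(p)=B(p)-(1-p)B(0)-pB(1)$. It is concave, and $0\le B_0(p)\le2p(1-p)$. The expectation of the affine part $B-B_0$ is unchanged by conditioning on $W$. For $x\le1$, the label masses of the given value of $W$ are $(1-x)(1-p,p)$ plus a nonnegative vector. By concavity, this value contributes at least $(1-x)B_0(p)$ to the expectation of $B_0$. All other contributions are nonnegative. ∎

### 2.1 The Cost in Bits

With unlimited data, a machine detects even the weakest correlation between a feature and the label at no cost. Irrelevant features must therefore imitate the relevant ones exactly, without jointly revealing the label. We generate them from the following hints.

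**Lemma 3.** *Let $0<\kappa\le1/2$, and let $\lambda$ be sufficiently large in terms of $r$ and $\kappa$. For every $V$ there is a finite-valued $W=(W_1,\dots,W_r)$ such that:*

*(a) $Z_j$ and $Y$ are independent given $W_j$;*

*(b) $B(Y|W)\ge B(Y|V)-\lambda\Delta_2(V)-r\kappa$;*

*(c) given any value of $(W_j,Y)$, every Markov chain $M-W-Z$ satisfies $I(M;Z)\le\rho\,I(M;W)$, where $\rho=256r\kappa^{-3r-3}/\lambda$.*

*Proof.* Call a cell *good* if $\kappa\le p\le1-\kappa$ and $\sum_j\mathbb E(q_j-p)^2\le1/\lambda$ within it. In a good cell, draw bits $S_j$ independently given $(Z,Y)$, with

$$\Pr(S_j=1\mid Z,Y)=(1-\kappa)\,e_j(Z_j,Y).$$

In other cells set all $S_j=0$. Let $W_j=(V,\perp)$ if $S_j=1$, and $W_j=(V,Y)$ otherwise.

In a good cell, $\Pr(Z_j=z,S_j=1\mid Y=y)=(1-\kappa)\min\{\mu_0^j(z),\mu_1^j(z)\}$ does not depend on $y$. When $S_j=0$, the hint determines $Y$. This proves (a).

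Let $u=\sum_j(1-e_j(Z_j,Y))$. In a good cell, Eq. (3) and the Cauchy–Schwarz inequality give

$$\mathbb E[u^2\mid Y=y]\le\beta^2:=4r/(\kappa^3\lambda).$$

Take $\lambda$ so large that $\beta\le\zeta:=\kappa^r/2$. Given $(Z,Y)$, the law of $S$ is within total variation $u$ of the law of $r$ independent Bernoulli$(1-\kappa)$ bits. Hence, under either label, every pattern of $S$ has probability at least $\zeta$, and the all-ones pattern has probability at least $1-r\kappa-\beta$.

By Lemma 2, revealing $W$ lowers the risk of a good cell by at most $r\kappa$. It lowers the risk of a cell with $p\notin[\kappa,1-\kappa]$ by at most $2\kappa$. In any remaining cell the decrease is at most $1/2$, which is less than $\lambda\sum_j\mathbb E(q_j-p)^2$. This proves (b).

For (c), condition on a value of $(W_j,Y)$. In a cell that is not good, $W$ is then constant. In a good cell, $W$ is equivalent to the other bits $S_{-j}$. Let $\pi$ be their law, and let $\pi_z$ be their law given $Z=z$. The estimates above give

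$$\min_s\pi(s)\ge\zeta,\qquad \mathbb Eu^2\le\beta^2/\zeta,\qquad \|\pi_Z-\pi\|_1\le2u+2\mathbb Eu .$$

Suppose that a value of $M$ changes $\pi$ to $\nu$. It changes the law of $Z$ by the density

$$\sum_s\frac{\nu(s)\pi_z(s)}{\pi(s)}=1+\sum_s\Big(\frac{\nu(s)}{\pi(s)}-1\Big)\big(\pi_z(s)-\pi(s)\big).$$

The chi-squared divergence of this change is at most $16\beta^2\zeta^{-3}\,\mathrm{TV}(\nu,\pi)^2$. In natural units, relative entropy is at most chi-squared divergence, and $\mathrm{TV}(\nu,\pi)^2\le\mathrm{KL}(\nu\|\pi)/2$. Averaging over $M$ proves (c) with $\rho=8\beta^2/\zeta^3$. ∎

**Theorem 1.** *For every task and $\lambda\ge A$, every protocol with at most*

$$C=\frac\lambda A\,\log\Big(1+\frac{\lfloor d/k\rfloor}{\lambda}\Big)$$

*bits has risk at least $R_2(\lambda)-\varepsilon$, whatever its number of rounds.*

*Proof.* Fix a law in $\mathcal M$ and a variable $V$. Apply Lemma 3 with $\kappa=\varepsilon/(2r)$, and draw $(Z,Y,W)$ independently for each example. Give each machine $n=\lfloor d/k\rfloor$ blocks of $k$ features, and make any remaining features constant.

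Under the law $Q$, all blocks of machine $j$ are drawn independently from the law of $Z_j$ given $W_j$. Under $P$, one block is replaced by $Z_j$. Its position is uniform, independent across machines, and the same in all examples. Thus $P$ is a mixture of instances. Under $Q$ the test label is independent of the machines' inputs given the test value of $W$, so the expected loss is at least $B(Y|W)$. By Lemma 3(b), it suffices to show that the laws of $(\mathbf Z,\mathbf Y,\mathbf W,\sigma)$ under $P$ and $Q$ are within $\varepsilon/2$.

Given $(\mathbf Z,\mathbf Y,\mathbf W)$, the inputs of the machines are independent. Since transcripts correspond to product sets, the likelihood ratio is $\prod_jg_j(\mathbf Z_j)$. Here $g_j$ is the function of Lemma 1, with the blocks of machine $j$ as the $\Omega_i$ and its factor of the product set as $H_\sigma$. The distance is therefore

$$\mathbb E_Q\Big(1-\prod_jg_j(\mathbf Z_j)\Big)_+\le\sum_j\mathbb E_Q\,\phi_j(\mathbf Z_j),\qquad \phi_j=(1-g_j)_+ .\tag{4}$$

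Work under $Q$ and condition on $(\mathbf W_j,\mathbf Y)$. The examples remain independent, and $\sigma-\mathbf W-\mathbf Z$ is a Markov chain. Indexing examples by $i$ and using Lemma 3(c),

$$\begin{aligned}I(\sigma;\mathbf Z)&=\sum_iI(\sigma,Z^{(<i)};Z^{(i)})\le\rho\sum_iI(\sigma,Z^{(<i)};W^{(i)})\\&\le\rho\sum_iI(\sigma,W^{(<i)};W^{(i)})=\rho\,I(\sigma;\mathbf W)\le\rho C .\end{aligned}$$

Let $\mathbf Z_j'$ have the law of $\mathbf Z_j$ and be independent of $\sigma$. By Lemma 3(a), this is also the law of each block. Lemma 1 gives $\mathbb E\phi_j(\mathbf Z_j')\le\delta:=\sqrt{C/n}$, and Eq. (5) below shows that $\delta<1$. Since $\delta^{-x}\le1+x/\delta$ on $[0,1]$, the variational formula for relative entropy gives

$$\log(1/\delta)\;\mathbb E\phi_j(\mathbf Z_j)\le I(\sigma;\mathbf Z_j)+\log\mathbb E\,\delta^{-\phi_j(\mathbf Z_j')}\le\rho C+1 .$$

Put $L=\log(1+n/\lambda)$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ implies

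$$\log(n/C)\ge L/2+\log(A\ln2).\tag{5}$$

Hence Eq. (4) is at most

$$\frac{2r(\rho C+1)}{\log(n/C)}\le\frac{4r\rho\lambda}{A}+\frac{2r}{\log(A\ln2)} .$$

The product $\rho\lambda$ depends only on $r$ and $\varepsilon$, so this is at most $\varepsilon/2$ for large $A$. ∎

Tensorization of strong data processing inequalities goes back to [1], and such inequalities yield communication bounds in [6, 13]. Matching single-coordinate marginals also drives the sketching dichotomy of [9]. The difference here is that the marginals match only approximately. The hints repair them exactly, at the price of leaking $O(1/\lambda)$ bits of information per transmitted bit.

### 2.2 The Cost in Rounds

Now let $r=2$. We place each example on a path of examples with alternating labels. Consecutive examples look alike to machine 1 and machine 2 in turn, and a machine can infer the label alone only at an end of the path.

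**Lemma 4.** *For every $V$ there are variables $L_1,L_2\in\{0,1,\dots,\infty\}$ with the following properties. Put $N_{j,1-Y}=L_j$ and $N_{j,Y}=L_{3-j}+1$. In every cell with $0<p<1$:*

*(a) for $n_0,n_1\ge1$, the probability $\Pr(Z_j=z,\,N_{j,0}=n_0,\,N_{j,1}=n_1\mid Y=y)$ does not depend on $y$;*

*(b) $\Pr(\min\{L_1,L_2\}<t\mid Y=y)\le t(\theta_1+\theta_2)$ for each $y$ and integer $t\ge1$.*

*Proof.* In cells with $p\in\{0,1\}$ set $L_1=L_2=0$. Elsewhere define a *$j$-move* from $(z,y)$ as follows. It succeeds with probability $e_j(z_j,y)$. It then leads to $(z',1-y)$, where $z'$ is drawn from $\mu_{1-y}$ conditioned on $z_j'=z_j$.

Run two independent walks from $(Z,Y)$. Walk $j$ begins with a $j$-move and alternates the two types until a move fails. Let $L_j$ be its number of successes.

Let $F_y(\cdot\mid z)$ be the law of $L_{3-j}$ given $Y=y$ and $Z_j=z$. After its first success, the number of further successes of walk $j$ has law $F_{1-y}(\cdot\mid z)$, independently of the other walk. The probability in (a) is therefore

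$$\min\{\mu_0^j(z),\mu_1^j(z)\}\;F_0(n_0-1\mid z)\;F_1(n_1-1\mid z).$$

For (b), suppose that the subprobability law of a surviving walk is at most $\mu_y$ pointwise. A $j$-move then fails with probability at most $\theta_j$, and the law after success is at most $\mu_{1-y}$. The first $t$ moves of the two walks together contain $t$ moves of each type, so a union bound applies. ∎

**Theorem 2.** *Let $r=2$, and let $t,n\ge1$ be integers with $kn^t\le d$. For every task, every protocol with $t$ rounds and $C$ bits has risk at least*

$$R_1(t)-2t\sqrt{C/n}.$$

*Proof.* Fix a law in $\mathcal M$ and a variable $V$. Using Lemma 4, define

$$W_j^s=(V,\min\{N_{j,0},s\},\min\{N_{j,1},s\})\quad(1\le s\le t),\qquad W_j^{t+1}=(W_j^t,Z_j).$$

Each hint determines the preceding one. We use three properties.

(P1) $W_j^{t+1}$ and $Y$ are independent given $W_j^s$. For $s=1$, either both $N_{j,0}$ and $N_{j,1}$ are positive and Lemma 4(a) applies, or one is zero and $W_j^1$ determines $Y$. The property follows for larger $s$ because $W_j^s$ is a function of $W_j^{t+1}$.

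(P2) For $2\le s\le t$, the pair $(W_j^s,Y)$ determines $W_{3-j}^{s-1}$. Indeed, it determines $V$, $\min\{L_j,s\}$ and $\min\{L_{3-j},s-1\}$.

(P3) $B(Y|W_1^t,W_2^t)\ge B(Y|V)-t\Delta_1(V)$. Both hints equal $(V,t,t)$ when $L_1,L_2\ge t$, so this follows from Lemmas 2 and 4(b) and Eq. (3).

*The instances.* Give machine $j$ a complete $n$-ary tree with levels $1,\dots,t+1$. Choose a uniform root-to-leaf path, independently for each machine and common to all examples. Given a *depth* $b_j\in\{1,\dots,t+1\}$, label the tree for each example as follows. The path nodes at levels $s\le b_j$ receive $W_j^s$. Every other node, at level $s+1$ say, is drawn independently from the law of $W_j^{s+1}$ given that $W_j^s$ equals its parent's label.

Let $T_j$ denote these labelings on all examples. The features of machine $j$ are the $Z_j$-components of the $n^t$ leaves, padded with constants. Depths $(t+1,t+1)$ give a mixture of instances. With depths $(t,t)$, the expected loss of any protocol is at least $B(Y|W_1^t,W_2^t)$.

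Let $\Xi=(\mathbf Y,\mathbf W_1^{t+1},\mathbf W_2^{t+1})$, and let $\sigma_s$ be the transcript of the first $s$ rounds.

*Claim.* If $1\le s\le t$ and $b_1,b_2\ge s$, then lowering $b_j$ to $s$ changes the law of $(\Xi,T_{3-j},\sigma_s)$ by at most $s\sqrt{C/n}$ in total variation.

We use induction on $s$. By symmetry take $j=1$, and assume $b_1>s$. Let $H$ be the set of trees on which machine 1 would send its messages in $\sigma_s$. Given the labels, $H$ depends only on $\sigma'$, which consists of $\sigma_{s-1}$ and the message of machine 1 in round $s$. The trees are independent given $\Xi$, so the likelihood ratio of the two laws in the claim is

$$g=\frac{\Pr_{\text{depth }b_1}(T_1\in H\mid\Xi)}{\Pr_{\text{depth }s}(T_1\in H\mid\Xi)}.$$

The distance is $\mathbb E(1-g)_+$ under depths $(s,b_2)$. The integrand is a $[0,1]$-valued function of $(\Xi,T_1,\sigma_{s-1})$. If $s>1$, the induction hypothesis lets us lower $b_2$ to $s-1$ at a cost of $(s-1)\sqrt{C/n}$. If $s=1$, then $\sigma'$ does not involve $T_2$ at all.

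Now condition on $(\mathbf W_1^s,\mathbf Y)$. By (P2), $\sigma'$ is independent of $\mathbf W_1^{b_1}$. By (P1), the latter has the law $\pi$ of $\mathbf W_1^{b_1}$ given $\mathbf W_1^s$ alone.

At depth $s$, the $n$ subtrees below the path node at level $s$ can be generated in two steps. First draw independent $\Omega_1,\dots,\Omega_n\sim\pi$. Then write the hints determined by $\Omega_i$ along a uniform path in subtree $i$, down to level $b_1$, and fill in the other nodes as before. This has the correct law because the hints form a Markov chain. Conditioning on $\Omega_i=\omega$ for a uniform $i$ produces the tree of depth $b_1$ with $\mathbf W_1^{b_1}=\omega$.

Hence $g=g_H(\mathbf W_1^{b_1})$ in the notation of Lemma 1. Each value of $\sigma'$ implies the corresponding event $T_1\in H$, so that lemma gives $\mathbb E(1-g)_+\le\sqrt{C/n}$. This proves the claim.

Apply the claim twice with $s=t$, passing from depths $(t+1,t+1)$ to $(t,t)$. The expected loss changes by at most $2t\sqrt{C/n}$. Use (P3) and take the supremum in Eq. (2). ∎

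**Discussion.** The paths have the information structure of Rubinstein's electronic mail game [21], and the claim is a form of round elimination [19]. Lemma 4 finds this game inside an arbitrary learning task. The trees then force the machines to spend one round for each step away from the end of a path.

## 3 Communication-Efficient Sparse Learning

Section 3.1 turns the curves in Eq. (2) into a learning method for any $r$. Sections 3.2 and 3.3 bound its cost in bits and in rounds. The protocols use the test example only in their last round. In the proofs, implied constants in costs depend only on $r$ and $\varepsilon$. We obtain an excess risk that is an absolute multiple of $\varepsilon$, and then rescale $\varepsilon$.

### 3.1 The Method

Let $K=\lceil1/\varepsilon\rceil$ and $\Gamma=\{0,1/K,\dots,1\}$. The machines compute a score $u_p$ for each $p\in\Gamma$, by adding one partial score from each machine. They use the convex loss

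$$\psi(u,y)=\max_{p\in\Gamma}\,[\ell(a_p,y)-(y-p)u_p].\tag{6}$$

It is nonnegative, and 1-Lipschitz in $u$ for the maximum norm.

**Lemma 5.** *For every $u$ there is a random action $a(u)$ with $\mathbb E\,\ell(a(u),y)\le\psi(u,y)+\varepsilon$ for both $y$.*

*Proof.* For $p\in\Gamma$, choosing $p$ in both maxima gives $(1-p)\psi(u,0)+p\psi(u,1)\ge B(p)$. The left side is affine in $p$ and $B$ is 1-Lipschitz. The inequality therefore holds on all of $[0,1]$ with error at most $1/K$. Apply the minimax theorem. ∎

**Lemma 6.** *Let $\tau,\lambda\ge1$. There are functions $f_{p,j}:\Sigma^k\to[-1,1]$ and $h_{p,j}:\Sigma^k\to[-\frac12,\frac12]$ such that, under every law in $\mathcal M$,*

$$\mathbb E\max_{p\in\Gamma}\Big[\ell(a_p,Y)-3\tau\sum_j(Y-p)f_{p,j}(Z_j)\Big]\le R_1(\tau),\tag{7}$$

$$\mathbb E\max_{p\in\Gamma}\Big[\ell(a_p,Y)-4\lambda\sum_j\big((Y-p)h_{p,j}(Z_j)-h_{p,j}(Z_j)^2\big)\Big]\le R_2(\lambda)+\frac1\lambda.\tag{8}$$

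*Proof.* Maximizing either left side over $\mathcal M$ amounts to maximizing the expected bracket over joint laws of $(Z,Y,P)$, with $P\in\Gamma$ and marginal in $\mathcal M$. These laws form a compact convex set. The expectation is linear in the law and convex in the functions. By the minimax theorem, we may fix the joint law first and choose the functions afterwards.

Put $D=\mathbb E[Y|P]-P$ and $D_j=\mathbb E[Y|P,Z_j]-P$. Since losses lie in $[0,1]$,

$$\mathbb E\,\ell(a_P,Y)\le B(Y|P)+2\,\mathbb E|D| .$$

For Eq. (7), take $f_{P,j}(Z_j)=\operatorname{sgn}D_j$. Jensen's inequality gives $\mathbb E|D|\le\mathbb E|D_j|$. Hence $2\mathbb E|D|\le\sum_j\mathbb E|D_j|$ and $\Delta_1(P)\le2\sum_j\mathbb E|D_j|$. The expected bracket is at most $B(Y|P)-\tau\Delta_1(P)\le R_1(\tau)$.

For Eq. (8), take $h_{P,j}(Z_j)=D_j/2$. The subtracted term has expectation $\lambda\sum_j\mathbb ED_j^2=\lambda\Delta_2(P)+\lambda r\,\mathbb ED^2$. Finally, $2|D|-\lambda D^2\le1/\lambda$. ∎

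The functions depend only on the task and on $\tau,\lambda,\varepsilon$, so the machines can agree on them in advance. It remains to learn which features to apply them to.

**Algorithm 1: Sparse Learning from Partial Scores**

1. Machine $j$ sets $w_{p,j}(I)=1$ for all $p\in\Gamma$ and $I\in[d]^k$.
2. For each example $(x,y)$:
   - For every $p$, machine $j$ computes the average $s_{p,j}$ of $h_{p,j}(x_j[I])$ under the weights $w_{p,j}$.
   - It broadcasts values $\hat s_{p,j}$ with $|\hat s_{p,j}-s_{p,j}|\le\varepsilon/(4\lambda r)$.
   - The machines form $u_p=4\lambda\sum_j\hat s_{p,j}$ and play $a(u)$.
   - Using $y$, they select a common maximizer $P$ in Eq. (6).
   - Machine $j$ multiplies each $w_{P,j}(I)$ by $1+(y-P)h_{P,j}(x_j[I])$.

The weight update is the Prod rule of [7]. Assigning an example to a forecast level after seeing its label resembles the look-ahead device of [3].

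### 3.2 Bits Used by the Method

**Theorem 3.** *For every task and $\lambda\ge A$, some protocol with at most $A\lambda k\log d\,\log\lambda$ bits has risk at most $R_2(\lambda)+\varepsilon$.*

*Proof.* Run Algorithm 1 on $m$ examples. An update at level $p$ multiplies the total weight on machine $j$ by $1+(y-p)s_{p,j}\le e^{(y-p)s_{p,j}}$. The total starts at $d^k$ and is never less than the weight of the true tuple. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, summing over the examples assigned to $p$ gives

$$\sum(y-p)s_{p,j}\ge\sum\big((y-p)h_{p,j}(z_j)-h_{p,j}(z_j)^2\big)-k\ln d.\tag{9}$$

By Lemma 5 and the rounding bound, the expected loss on an example is at most

$$\ell(a_P,y)-4\lambda(y-P)\sum_js_{P,j}+2\varepsilon .$$

Sum over the examples, apply Eq. (9), and then take expectations using Eq. (8). The average expected loss is at most

$$R_2(\lambda)+\frac1\lambda+2\varepsilon+\frac{4\lambda r(K+1)k\ln d}{m}.$$

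For $\lambda\ge1/\varepsilon$ and a suitable $m=O(\lambda k\log d)$, this is at most $R_2(\lambda)+4\varepsilon$.

The protocol draws $i$ uniformly from $[m]$, trains on $i-1$ examples, and predicts on the test example. Its expected loss equals the average just bounded. Each example costs $O(\log\lambda)$ bits. ∎

### 3.3 Rounds Used by the Method

Algorithm 1 spends a round on each example. To save rounds, we minimize the same loss on a batch.

**Theorem 4.** *For every task and $\tau\ge1$, risk $R_1(\tau)+\varepsilon$ is attained by each of the following:*

*(a) a protocol with $A\tau$ rounds and $A\tau^3k\log d\,\log(2\tau)$ bits;*

*(b) for any $C\ge A(\tau k\log d)^{11}$, a protocol with $A(1+k\log d/\log C)$ rounds and $C$ bits.*

*Proof.* Round the functions in Eq. (7) toward zero, to multiples of $\varepsilon/(3\tau r)$. This costs at most $\varepsilon$. Consider scores $u_p(x)=3\tau\sum_jv_{p,j}(x_j)$, where $v_{p,j}$ is a convex combination of the $d^k$ functions $x_j\mapsto f_{p,j}(x_j[I])$. Let $v^*$ be the choice that uses the true tuples.

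The vector contraction inequality [18] bounds the Rademacher complexity of a 1-Lipschitz loss of $(u_p)_p$ by $\sqrt2$ times the sum of the complexities of the $u_p$. Each convex hull above has complexity at most $\sqrt{2k\ln d/m}$ on $m$ examples. By symmetrization, the expected supremum of true minus empirical $\psi$-loss is at most

$$12\tau r(K+1)\sqrt{k\ln d/m}.$$

This is at most $\varepsilon$ for a suitable $m=O(\tau^2k\log d)$. It therefore suffices to find $v$ whose empirical loss exceeds that of $v^*$ by at most $4\varepsilon$. One last round sends the rounded test scores, and Lemma 5 supplies the action.

Identify $v_{p,j}$ with its vector of values on the sample. The empirical loss is $\max_\beta\Phi(v,\beta)$, where each $\beta_i$ is a distribution on $\Gamma$ and

$$\Phi(v,\beta)=\frac1m\sum_{i,p}\beta_i(p)\Big[\ell(a_p,y_i)-3\tau(y_i-p)\sum_jv_{p,j,i}\Big].$$

*(a)* Use the standard inner product divided by $m$. The domain of $(v,\beta)$ has diameter at most $D=\sqrt{4r(K+1)+2}$. The operator $F=(\nabla_v\Phi,-\nabla_\beta\Phi)$ is $\Lambda$-Lipschitz with $\Lambda=3\tau\sqrt r$.

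Machine $j$ maintains its own vectors, and all machines maintain $\beta$. One round of broadcasts, with $O(\log(2\tau))$ bits per entry, gives an estimate $\hat F$ with error at most $\delta=\varepsilon/D$. The projection $\Pi$ onto the domain needs no communication. Run the extragradient steps

$$w=\Pi(z-\xi),\quad z^+=\Pi(z-\xi'),\qquad \xi=\frac{\hat F(z)}{2\Lambda},\quad\xi'=\frac{\hat F(w)}{2\Lambda}.$$

For every point $x$ of the domain, the projection inequality of [20] states that

$$2\langle\xi',w-x\rangle\le\|z-x\|^2-\|z^+-x\|^2+\|\xi'-\xi\|^2-\|w-z\|^2 .$$

Since $\|\xi'-\xi\|\le\|w-z\|/2+\delta/\Lambda$, the last two terms total at most $2\delta^2/\Lambda^2$. Sum over $T$ steps. As $\Phi$ is affine in each argument, the average of the points $w$ has duality gap at most

$$\Lambda D^2/T+2\delta^2/\Lambda+\delta D.$$

This is at most $4\varepsilon$ for a suitable $T=O(\tau)$. The total cost is $O(Tm\log(2\tau))$ bits.

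*(b)* Each machine keeps weights on its tuples, initially 1. In each round it samples $S$ tuples in proportion to their weights, and broadcasts their value vectors for all $p$. All machines compute the same saddle point $(v,\beta)$ of $\Phi$, with $v$ restricted to the convex hulls of the broadcast vectors.

A tuple $I$ of machine $j$ is a *violator* if, for some $p$, the sum

$$\sum_i\beta_i(p)(y_i-p)f_{p,j}(x_{i,j}[I])$$

is larger than it is for every sampled tuple. The machine multiplies the weight of each violator by $\sqrt C$. After $T=\lfloor4rk\log d/\log C\rfloor+1$ rounds, the machines keep the $v$ of least empirical loss.

The violators for one $p$ lie in a halfspace of $\mathbb R^m$ that the sample misses. By the $\varepsilon$-net theorem [14], $O((m/\nu)\log(m/(\nu\delta')))$ samples meet every halfspace of relative weight at least $\nu$, except with probability $\delta'$. Take $\nu=1/((K+1)\sqrt C)$ and $\delta'=\varepsilon/(Tr(K+1))$, so that $S=O(m\sqrt C\log C)$. For any data, with probability at least $1-\varepsilon$, each machine's total weight then at most doubles in every round. Failure adds at most $\varepsilon$ to the risk.

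If some true tuple were a violator in every round, we would have $C^{T/(2r)}\le2^Td^k$. This is false once $\log C\ge4r$. So in some round no true tuple is a violator, and in that round

$$\max_{\beta'}\Phi(v,\beta')=\Phi(v,\beta)\le\Phi(v^*,\beta)\le\max_{\beta'}\Phi(v^*,\beta').$$

The number of bits is $O(TSm\log(2\tau))=O\big((\tau k\log d)^5\sqrt C\log C\big)$, which is at most $C$ for large $A$. ∎

Part (a) is related to the accelerated large margin learner of [17]. Measuring distances between prediction vectors keeps the number of rounds independent of $d$. Part (b) applies Clarkson's reweighting [10] to features, with a large multiplier as in [4].

## 4 Two Machines and Large Margin Classifiers

Throughout this section $r=2$. We answer two questions:

i. How are the costs in bits and in rounds related?

ii. What are these costs for a given noiseless concept?

### 4.1 One Parameter for Both Costs

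**Lemma 7.** *For $\tau,\lambda>0$ and every integer $N\ge2$,*

$$R_1(N)-20\lambda/N^2\le R_2(\lambda)\le R_1(\tau)+\tau^2/(2\lambda).$$

*Proof.* The upper bound follows from $\tau\Delta_1\le\tau\sqrt{2\Delta_2}\le\lambda\Delta_2+\tau^2/(2\lambda)$.

For the lower bound, fix $V$ and take the variables of Lemma 4. Draw $J\in\{0,\dots,N\}$ independently with law $\varphi(i)=(2/N)\sin^2(\pi i/N)$. Let $G$ be the event

$$\{L_1\ge N-J,\ L_2\ge J\}\ \text{ if }Y=0,\qquad\{L_1\ge J,\ L_2\ge N-J\}\ \text{ if }Y=1.$$

Set $V'=(V,\perp)$ on $G$, and $V'=(V,Y)$ otherwise. Lemmas 2 and 4(b) give $B(Y|V')\ge B(Y|V)-N\Delta_1(V)$.

Work in a cell of $V$ with $0<p<1$, and put $J_1=J-Y\in\{0,\dots,N-1\}$. For either label, $G=\{N_{1,0}\ge J_1+1,\ N_{1,1}\ge N-J_1\}$. By Lemma 4(a),

$$\Pr(G,\ Z_1=z,\ J_1=i\mid Y=y)=\varphi(i+y)\,b(z,i),$$

where $b$ does not depend on $y$ and $\sum_zb(z,i)\le1$. Let $q$ be the probability that $Y=1$ given $G$, $Z_1$ and $J_1$. Then

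$$\begin{aligned}\mathbb E[(q-p)^2;G]&\le\sum_{i=0}^{N-1}\frac{p^2(1-p)^2(\varphi(i+1)-\varphi(i))^2}{(1-p)\varphi(i)+p\varphi(i+1)}\\&\le\frac12\sum_{i=0}^{N-1}\Big(\sqrt{\varphi(i+1)}-\sqrt{\varphi(i)}\Big)^2\le\frac{\pi^2}{N^2}.\end{aligned}$$

Forgetting $J_1$ and replacing $p$ by $\mathbb E[Y|V']$ can only reduce this quantity. The same argument applies to machine 2, with $J_2=J-1+Y$ and the labels exchanged. Thus $\Delta_2(V')\le2\pi^2/N^2\le20/N^2$. ∎

**Theorem 5.** *For every two-machine task and every $\tau\ge A$, the following hold.*

*(a) Risk $R_1(\tau)+\varepsilon$ is attained with $A\tau^2k\log d\,\log\tau$ bits. Every protocol with at most $(\tau^2/A)\log(1+\lfloor d/k\rfloor/\tau^2)$ bits has risk at least $R_1(\tau)-\varepsilon$.*

*(b) Let $C\ge A(\tau k\log d)^{11}$. With $C$ bits, risk $R_1(\tau)+\varepsilon$ is attained in $A\min\{\tau,1+k\log d/\log C\}$ rounds. Every protocol with $C$ bits and $1\le t\le\min\{\tau,\log(d/k)/(4\log C)\}$ rounds has risk at least $R_1(\tau)-\varepsilon$.*

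*Proof.* For (a), combine Lemma 7 with Theorem 3 at $\lambda=\tau^2/\varepsilon$, and with Theorem 1 at $\lambda=\varepsilon\lfloor\tau\rfloor^2/40$. Use tolerance $\varepsilon/2$ in both theorems, and note that $R_1$ is nonincreasing.

The upper bound in (b) is Theorem 4. For the lower bound, apply Theorem 2 with $n=\lceil4t^2C/\varepsilon^2\rceil$. Since $n\le C^4$, we have $kn^t\le d$. ∎

### 4.2 The Margin of a Concept

Let $c$ be a $\{0,1\}$-valued function on a nonempty subset of $\Sigma^k\times\Sigma^k$. Learning $c$ is the task with the zero-one loss and all laws satisfying $Y=c(Z)$. The *additive margin* of $c$ is

$$\gamma=\max_{f_1,f_2:\Sigma^k\to[-1,1]}\ \min_z\ (2c(z)-1)\,\frac{f_1(z_1)+f_2(z_2)}2 .$$

**Corollary 1.** *Fix $k$. For every concept whose additive margin $\gamma>0$ is below an absolute constant, the number of bits needed for error $1/4$ is*

$$\Omega\big(\gamma^{-2}\log(1+\gamma^2d)\big)\quad\text{and}\quad O\big(\gamma^{-2}\log d\,\log(1/\gamma)\big).$$

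*With $C\ge A(k\log d/\gamma)^{11}$ bits, the number of rounds needed is*

$$\Theta\big(\min\{1/\gamma,\ 1+\log d/\log C\}\big).$$

*Proof.* By the minimax theorem,

$$\gamma=\min_{\mathcal M}\ \frac12\sum_j\mathbb E\,\big|2\,\mathbb E[Y|Z_j]-1\big|.\tag{10}$$

Take a minimizing law and a constant $V$. Then $|\mathbb EY-\frac12|\le\gamma/2$ and $\Delta_1(V)\le2\gamma$, so

$$R_1(\tau)\ge\tfrac12-\gamma/2-2\tau\gamma.$$

Conversely, consider any cell with $0<p<1$. Reweighting its two labels equally gives a law in $\mathcal M$, so Eq. (10) implies $\theta_1+\theta_2\ge2\gamma$. By Eq. (3), the value of $\Delta_1$ within the cell is at least $2\gamma\min\{p,1-p\}=2\gamma B(p)$. Hence $R_1(1/\gamma)\le0$.

Apply Theorem 5 with $\varepsilon=1/20$, taking $\tau=1/(20\gamma)$ for the lower bounds and $\tau=1/\gamma$ for the upper bounds. The bit bound also shows that at least one round is needed. ∎

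For example, let $k=1$ and $\Sigma=\{1,\dots,N\}$, and let $c$ indicate whether $z_1>z_2$, on pairs with $z_1\ne z_2$. This is a linear classifier with two nonzero weights. Linear functions $f_j$ show that $\gamma\ge1/(N-1)$. The uniform law on pairs with $|z_1-z_2|=1$ shows equality, by Eq. (10).

A single machine learns this classifier from $O(\log d)$ examples for any $N$, since there are only $d^2$ candidates. Two machines need $\Omega(N^2\log d)$ bits when $N$ is large and $d\ge N^3$. The communication cost is thus exponential in the number of bits of precision of the features.

## 5 Conclusions

We have related the communication cost of every finite sparse prediction task with binary labels to two variational curves. The squared multicalibration error determines the number of bits for any fixed number of machines. The absolute error determines the number of rounds for two machines, and in that case the margin of a concept controls both costs. The bound of $\Omega(1/\gamma)$ rounds needs $d$ exponential in $1/\gamma$, and Theorem 4(b) shows that this is unavoidable at fixed sparsity.

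Several questions remain open. The bit bounds differ by a factor $\log\lambda$ when $\lambda\le d^{1-\Omega(1)}$, and we have not determined the dependence on $r$, $k$ and $\varepsilon$. The round bounds are matched only for two machines. Our protocols optimize bits and rounds separately, and their local computation may enumerate all $d^k$ tuples.
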